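\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\ve}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{remark}{Remark}

\title{Pseudospectra do not determine the size of transient growth for delay differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The pseudospectra of a stable $n\times n$ matrix determine the maximal transient growth of the associated differential equation to within a factor $en$. We show that no factor depending only on the dimension suffices for delay equations $\dot u(t)=Au(t)+Bu(t-\tau)$. For every sufficiently large $\tau$ we construct a family of exponentially stable equations in $\bbC^{24}$ (or $\bbR^{48}$), with a fixed negative diagonal $A$ and $\|B\|_2\le 1/2$, whose characteristic matrices have identical 2-norm $\ve$-pseudospectra for all $\ve>0$. The fundamental solution of one member never exceeds $1$ in norm, and attains the lower bound of Hood and Bindel. That of another grows to order $(\log\tau)^{1/5}$, and attains their upper bound up to an absolute constant. Every intermediate peak occurs as well. For these equations, no valid pseudospectral estimate improves on the first bound, or on the second by more than a constant factor.
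\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Pseudospectra and transient growth for DDEs}{Pseudospectra and transient growth for DDEs}

\section{Introduction}
\label{sec-intro}

A small disturbance of a stable equilibrium can be strongly amplified before it decays, and the amplification may carry it out of the region where linearization is valid. Eigenvalues do not detect this effect, and pseudospectra are the standard replacement~\cite{TE}. For an ordinary differential equation (ODE) in $\bbC^n$, their use is justified by the Kreiss matrix theorem. One number read from the pseudospectra, the Kreiss constant, gives the largest amplification to within a factor $en$; see~\cite{Spijker} and~\cite[\S 18]{TE}.

Transients of the delay differential equation (DDE)
\begin{equation}\label{eq-dde}
 \dot u(t)=Au(t)+Bu(t-\tau),\qquad A,B\in\bbC^{n\times n},
\end{equation}
have been studied with Lyapunov--Krasovskii functionals~\cite{Plischke} and with pseudospectra of a discretized generator~\cite{GW}. Hood and Bindel~\cite{HB} work directly with the characteristic matrix $T(z)=zI-A-Be^{-\tau z}$. They bound the peak of the fundamental solution from below by the Kreiss constant of $T$, and from above by integrals of resolvent norms along a contour. The two bounds can be far apart. Each uses only a small part of the pseudospectral information, so one may hope that a better use of it would close the gap.

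The corresponding question for matrices goes back to Greenbaum and Trefethen~\cite{GT}, who found matrices with identical pseudospectra and different norm behavior. Ransford~\cite{Ransford} showed that the norms of individual powers can then differ by arbitrarily large factors. Positive results hold if all singular values of the resolvents agree~\cite{FBR,RW}. In a fixed dimension, however, the Kreiss theorem prevents any matrix example from separating the \emph{suprema} over time by a large factor. We know of no earlier example that does so for DDEs.

We give one in dimension $24$, with a single delay and within the hypotheses of~\cite{HB}: the equations are stable, $A$ is Hermitian and negative definite, and $\|B\|_2\le1/2$. For each large $\tau$ we obtain a family with common 2-norm pseudospectra, whose peaks fill the interval from the lower bound of~\cite{HB} to a fixed fraction of the upper bound. The lower bound equals $1$, and the upper bound is of order $(\log\tau)^{1/5}$. Thus the gap between the two bounds can be arbitrarily large while neither can be substantially improved from the pseudospectra.

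As in~\cite{GT}, we hide one direct summand beneath the resolvent norm of the others. The difficulty is to make the dominating summands free of transient growth. For this we use the fact that a DDE with long delay has long chains of weakly damped eigenvalues~\cite{LWY} and can exhibit third order dispersion~\cite{Schelte}. A pulse in the feedback loop then behaves like a solution of the Airy equation on a circle. It spreads out, and partly reassembles at rational multiples of a characteristic time; this is the Talbot effect~\cite{BK,Olver}. The hidden summand amplifies these revivals. The dominating summand contains two chains of eigenvalues, displaced so that their contributions cancel at all rational times with small denominator. Weyl's inequality shows that the remaining revivals are weak.

Section~\ref{sec-prelim} recalls the bounds of~\cite{HB} and the number theory we need. In Section~\ref{sec-construction} we build the equations and show that their pseudospectra coincide. Section~\ref{sec-estimates} estimates their fundamental solutions. Section~\ref{sec-sharp} contains the main theorem and its consequences for real coefficients and other norms, and Section~\ref{sec-conc} concludes.

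\section{Preliminaries}
\label{sec-prelim}

Throughout, $\|\cdot\|$ is the 2-norm. We write $a\lesssim a'$ or $a=O(a')$ for an inequality with an absolute constant, and $a\asymp a'$ when $a\lesssim a'\lesssim a$. As in~\cite{HB}, the $\ve$-pseudospectrum of $T$ is
\[
 \Lambda_\ve(T)=\{z\in\bbC:\|T(z)^{-1}\|>\ve^{-1}\},
\]
with the norm taken to be infinite where $T(z)$ is singular. Knowing these sets for all $\ve>0$ amounts to knowing the function $\|T(z)^{-1}\|$.

The fundamental solution $\Psi$ of~(\ref{eq-dde}) is the matrix solution with $\Psi(0)=I$ and $\Psi(t)=0$ for $t<0$. Its Laplace transform is $T(z)^{-1}$, and $\Psi(t)=e^{At}$ for $0\le t\le\tau$. We call the equation \emph{stable} if $\det T$ has no zero in $\Re z\ge0$; then $\Psi$ decays exponentially~\cite{HVL}. We call it \emph{admissible} if it is stable, $A$ is Hermitian negative definite, $\|B\|\le1/2$, and $\tau\ge1$. With $R(z)=(zI-A)^{-1}$, put
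\[
 \calG(T)=\sup_{t\ge0}\|\Psi(t)\|,\qquad
 \calK(T)=\sup_{\Re z>0}(\Re z)\,\|T(z)^{-1}\|,
\]
\[
 \calU(T)=2+\frac1{2\pi}\int_{-1}^1\|T(iy)^{-1}-R(iy)\|\,dy .
\]
For a matrix-valued function $Y$ we write $\|Y\|_{L^1}=\frac1{2\pi}\int_\bbR\|Y(iy)\|\,dy$. If $Y$ is the Laplace transform of a continuous, exponentially decaying function, then Fourier inversion bounds that function by $\|Y\|_{L^1}$.

\begin{theorem}[Hood and Bindel]\label{thm-HB}
Every admissible equation satisfies
\[
 1\le\calK(T)\le\calG(T)\le\calU(T).
\]
\end{theorem}
\begin{proof}
The first inequality holds because $xT(x)^{-1}\to I$ as $x\to+\infty$. The second follows by taking norms in the Laplace integral. For the third, $\|\Psi(t)\|\le1+\|T^{-1}-R\|_{L^1}$, and a Neumann series gives $\|T(iy)^{-1}-R(iy)\|\le y^{-2}$ for $|y|\ge1$.
\end{proof}

The lower bound is~\cite[Proposition 5.2]{HB}. The upper bound is~\cite[Theorem 4.4]{HB} with contour parameters $y_0=1$ and $\eta\downarrow1$, and with the sum of the two terms outside the integral rounded up to $2$.

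We will use Hanson's bound $\operatorname{lcm}(1,\dots,m)\le3^m$~\cite{Hanson} and the following case of Weyl's inequality~\cite[Lemma 2.4]{Vaughan}, in which $7/9$ could be any exponent above $3/4$.

\begin{theorem}[Weyl]\label{thm-weyl}
Let $\Pi$ be a real cubic polynomial whose leading coefficient is within $q^{-2}$ of a fraction $a/q$ in lowest terms. Then, uniformly in the other coefficients,
\[
 \Big|\sum_{p=1}^q e^{2\pi i\Pi(p)}\Big|\lesssim q^{7/9}.
\]
\end{theorem}

\section{Delay equations with identical pseudospectra}
\label{sec-construction}

All our equations are assembled from the $2\times2$ matrices
\[
 D=\begin{bmatrix}-1/5&0\\0&-1/12\end{bmatrix},\qquad
 E=v_+v_-^T,\qquad
 v_\pm=\begin{bmatrix}\sqrt{8/35}\\ \pm\sqrt{1/84}\end{bmatrix}.
\]
Note that $\|E\|=101/420$. Let $R_0(z)=(zI-D)^{-1}$. One passage through the feedback loop has gain
\[
 \lambda(z)=v_-^TR_0(z)v_+=\frac{1+13z}{(1+5z)(1+12z)} .
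\]
Since $5^2+12^2=13^2$, we have
\begin{equation}\label{eq-modulus}
 |\lambda(iy)|^{-2}=1+\frac{3600\,y^4}{1+169\,y^2},
\end{equation}
and near $z=0$
\begin{equation}\label{eq-psi}
 -\log\lambda(z)=4z+\psi(z),\qquad \psi(z)=-\beta z^3+\nu z^4+O(|z|^5),
\end{equation}
where $\beta=344/3$ and $\nu=1800$. Dispersion thus enters at third order, and damping only at fourth order. By the maximum principle, $|\lambda|\le1$ in $\Re z\ge0$.

For a square matrix or scalar $C$, define
\[
 F_C(z)=zI-I\otimes D-e^{-\tau z}\,C\otimes E,
\]
and put
\[
 \xi(z)=\frac{e^{\tau z}}{\lambda(z)},\qquad Z(z)=\frac{R_0(z)ER_0(z)}{\lambda(z)} .
\]
We often omit the argument $z$. Because $E$ has rank one and $ER_0E=\lambda E$,
\begin{equation}\label{eq-inverse}
 F_C^{-1}=I\otimes R_0+C(\xi I-C)^{-1}\otimes Z,
\end{equation}
and for scalar $\gamma$,
\begin{equation}\label{eq-det}
 \det F_\gamma=\frac{\xi-\gamma}{\xi}\,\det(zI-D).
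\end{equation}

From now on $\tau$ is sufficiently large, and $o(\cdot)$ refers to $\tau\to\infty$. The parameters are
\begin{gather*}
 L=\tau+4,\qquad \mu=\frac{4\pi^2\beta}{L^3},\qquad
 m=\Big\lfloor\frac{\log L}{20}\Big\rfloor,\qquad Q=\operatorname{lcm}(1,\dots,m),\\
 M=(\log L)^{1/5},\qquad g=ML^{-9/4},\qquad h=M^2 .
\end{gather*}
A pulse takes time $L$ to go round the loop, and will reassemble after about $1/\mu$ trips. Hanson's bound gives $m\le Q\le L^{1/16}$. We use three feedback strengths,
\[
 \gamma_j=e^{\sigma_j\mu},\qquad \sigma_1=-1,\quad \sigma_2=-1+2\pi iQ,\quad \sigma_3=-Q .
\]
The number $\delta=|\gamma_1-\gamma_2|$ is asymptotic to $2\pi Q\mu$, so
\begin{equation}\label{eq-delta}
 |\gamma_1-\gamma_3|\le 1-\gamma_3\le\delta\lesssim QL^{-3}=o(g).
\end{equation}
Let
\[
 J_a=\begin{bmatrix}1&a\\0&1\end{bmatrix},\qquad
 G=\begin{bmatrix}\gamma_1&h(\gamma_1-\gamma_2)\\0&\gamma_2\end{bmatrix},
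\]
and let $b\ge10$ be an absolute constant, to be fixed in Lemma~\ref{lem-hide}. For $0\le s\le1$ we define
\begin{equation}\label{eq-family}
 T_s=H_s\oplus V_1\oplus V_2\oplus V_3,
\end{equation}
where
\begin{gather*}
 H_s=F_{\gamma_1J_{sg}},\qquad V_1=F_{J_{bg/h}\otimes G},\qquad V_2=F_{\gamma_3J_{bg}},\\
 V_3=\begin{bmatrix}F_{\gamma_3}\otimes I_2&-bg\,e^{-\tau z}I_4\\0&I_2\otimes F_{\gamma_3}\end{bmatrix}.
\end{gather*}
The summands have sizes $4$, $8$, $4$ and $8$. Thus $T_s(z)=zI-A-B_se^{-\tau z}$, where $A$ is a fixed $24\times24$ diagonal matrix with entries $-1/5$ and $-1/12$. Only $H_s$ depends on $s$.

To describe the inverses, put
\[
 f_j=\frac{\gamma_j}{\xi-\gamma_j},\qquad
 k_j=\frac{\gamma_j\xi}{(\xi-\gamma_j)^2},\qquad
 X_j=F_{\gamma_j}^{-1}=R_0+f_jZ .
\]
For $C=\gamma_jJ_a$ and for $C=J_a\otimes G$, the matrix $C(\xi I-C)^{-1}$ in~(\ref{eq-inverse}) is, respectively,
\begin{equation}\label{eq-blocks}
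 \begin{bmatrix}f_j&ak_j\\0&f_j\end{bmatrix}
 \quad\text{and}\quad
 \begin{bmatrix}
  f_1&h(f_1-f_2)&ak_1&ah(k_1-k_2)\\
  0&f_2&0&ak_2\\
  0&0&f_1&h(f_1-f_2)\\
  0&0&0&f_2
 \end{bmatrix}.
\end{equation}
Also,
\begin{equation}\label{eq-V3}
 V_3^{-1}=\begin{bmatrix}X_3\otimes I_2&bg\,e^{-\tau z}X_3\otimes X_3\\0&I_2\otimes X_3\end{bmatrix}.
\end{equation}
We will repeatedly use the elementary inequality
\begin{equation}\label{eq-jordan}
 \left\|\begin{bmatrix}x&y\\0&x\end{bmatrix}\right\|
 =\frac{|y|}2+\sqrt{|x|^2+\frac{|y|^2}4}\ \ge\ |x|+\frac{|y|}2 .
\end{equation}

\begin{lemma}\label{lem-admissible}
For fixed $b\ge10$ and large $\tau$, every $T_s$ is admissible, and neither $\det T_s(z)$ nor $\|B_s\|$ depends on $s$.
\end{lemma}
\begin{proof}
By block triangularity, $\det T_s$ is a product of factors~(\ref{eq-det}) that do not involve $s$. None of them vanishes in $\Re z\ge0$, where $|\xi|\ge1>|\gamma_j|$. Since $\gamma_j\to1$, $g\to0$ and $h\delta\to0$, we have $\|B_s\|\to\|E\|<1/2$. Finally, (\ref{eq-delta}) and~(\ref{eq-jordan}) give
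\[
 \|\gamma_1J_{sg}\|\le1+g\le\gamma_3(1+bg/2)\le\|\gamma_3J_{bg}\|,
\]
so the first summand does not affect $\|B_s\|$.
\end{proof}

The next lemma shows that $H_s$ is hidden throughout the complex plane. It is dominated by $V_1$ near its eigenvalues, and by $V_2$ or $V_3$ elsewhere.

\begin{lemma}\label{lem-hide}
If $b$ is a sufficiently large absolute constant, then for large $\tau$ the functions $\|T_s(z)^{-1}\|$ and $\|T_s(z)^{-1}-R(z)\|$ do not depend on $s\in[0,1]$.
\end{lemma}
\begin{proof}
Write $R$ also for the restriction of $R$ to a summand. It is enough to prove
\begin{align}
 \|H_s^{-1}\|&\le\max\{\|V_1^{-1}\|,\|V_3^{-1}\|\},\label{eq-dom1}\\
 \|H_s^{-1}-R\|&\le\max\{\|V_1^{-1}-R\|,\|V_2^{-1}-R\|\}\label{eq-dom2}
\end{align}
at points where $\det T_s\ne0$. By continuity we may also exclude the zero and the two poles of $\lambda$. The implied constants in this proof do not depend on $b$.

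\emph{Case 1: $|\xi-\gamma_1|\le\delta/3$.} Here $|\xi-\gamma_2|\ge2|\xi-\gamma_1|$, so $|k_2|\le|k_1|/4$. By~(\ref{eq-delta}),
\[
 1\le|f_1|=|k_1|\,\frac{|\xi-\gamma_1|}{|\xi|}\le g|k_1| .
\]
Since $|\lambda|\le\|v_-\|\,\|R_0v_+\|$ and $R_0$ is diagonal,
\[
 \|Z\|=\frac{\|R_0v_+\|\,\|v_-^TR_0\|}{|\lambda|}
 \ge\frac{\|v_-^TR_0\|}{\|v_-\|}\ge\sqrt{\frac5{101}}\,\|R_0\|\ge\frac{\|R_0\|}5 .
\]
The left sides of~(\ref{eq-dom1}) and~(\ref{eq-dom2}) are therefore at most
\[
 \|R_0\|+(|f_1|+g|k_1|)\|Z\|\le7g|k_1|\,\|Z\| .
\]
Both $V_1^{-1}$ and $V_1^{-1}-R$ contain the block $bg(k_1-k_2)Z$, whose norm is at least $\frac34bg|k_1|\,\|Z\|$. As $b\ge10$, both inequalities follow.

\emph{Case 2: $|\xi-\gamma_1|>\delta/3$.} Now $|\xi-\gamma_3|\le4|\xi-\gamma_1|$ by~(\ref{eq-delta}). Hence $|k_1|\lesssim|k_3|$ and
\[
 |f_1-f_3|=\frac{|\xi|\,|\gamma_1-\gamma_3|}{|\xi-\gamma_1|\,|\xi-\gamma_3|}\lesssim g|k_3| .
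\]
It follows that $\|H_s^{-1}-R\|\le(|f_3|+O(g)|k_3|)\|Z\|$. By~(\ref{eq-jordan}), $\|V_2^{-1}-R\|\ge(|f_3|+\frac12bg|k_3|)\|Z\|$. This proves~(\ref{eq-dom2}) for large $b$.

For~(\ref{eq-dom1}), put $w=e^{-\tau z}$ and $x_j=\|X_j\|$. Since $F_{\gamma_j}$ is $2\times2$, we have $x_j=\|F_{\gamma_j}\|/|\det F_{\gamma_j}|$. The matrices $I,D,E$ are linearly independent, so $\|F_{\gamma_j}\|\asymp|z|+1+|w|$. Thus~(\ref{eq-det}) gives $x_1\lesssim x_3$. From
\[
 H_s^{-1}=\begin{bmatrix}X_1&sg\gamma_1w\,X_1EX_1\\0&X_1\end{bmatrix},
 \qquad X_1-X_3=(\gamma_1-\gamma_3)w\,X_1EX_3,
\]
we obtain
\begin{equation}\label{eq-Hupper}
 \|H_s^{-1}\|\le x_3+O(g)|w|x_3^2 .
\end{equation}
Choose unit vectors $u,v$ with $X_3v=x_3u$. By~(\ref{eq-V3}), $V_3^{-1}$ maps the span of the orthonormal pair $(v\otimes u,0)$, $(0,v\otimes v)$ to the span of the orthonormal pair $(u\otimes u,0)$, $(0,v\otimes u)$, with matrix
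\[
 \begin{bmatrix}x_3&bgw\,x_3^2\\0&x_3\end{bmatrix}.
\]
So $\|V_3^{-1}\|\ge x_3+\frac12bg|w|x_3^2$, which dominates~(\ref{eq-Hupper}) for large $b$.
\end{proof}

We fix such a $b$ for the rest of the paper.

\section{Estimates for the fundamental solutions}
\label{sec-estimates}

Let $\Phi_j(t)$ and $\Theta_j(t)$ be the inverse Laplace transforms of $X_j$ and $k_jZ$. They are the blocks of the fundamental solution of the stable equation with characteristic matrix $F_{\gamma_jJ_1}$. We begin with estimates that ignore cancellation.

On the imaginary axis, write $\xi(iy)=e^{r(y)+i\varphi(y)}$, with $r,\varphi$ real and continuous and $\varphi(0)=0$. For $|y|\le1$ we have $r(y)\asymp y^4$ by~(\ref{eq-modulus}), and $\varphi'(y)=L+O(1)$. For $l\in\bbZ$ let
\[
 I_l=\{y\in[-1,1]:|\varphi(y)-2\pi l|\le\pi\}.
\]

\begin{lemma}\label{lem-L1}
Let $j\in\{1,2,3\}$ and $\rho_j=|\Re\sigma_j|$. For $l\in\bbZ$ and $1/L\le\eta\le1$,
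\begin{equation}\label{eq-local}
 \int_{I_l}|k_j(iy)|\,dy\lesssim\frac{L^3}{\rho_jL+l^4},\qquad
 \int_{-\eta}^{\eta}|f_j(iy)|\,dy\lesssim\eta\log\frac2\eta .
\end{equation}
Moreover,
\begin{align*}
 \|f_jZ\|_{L^1}&\lesssim1,& \|k_jZ\|_{L^1}&\lesssim\rho_j^{-3/4}L^{9/4},\\
 \|(f_1-f_2)Z\|_{L^1}&\lesssim\delta L^{9/4},& \|X_3\otimes X_3\|_{L^1}&\lesssim Q^{-3/4}L^{9/4}.
\end{align*}
\end{lemma}
\begin{proof}
On $I_l$ we have $|y|\gtrsim|l|/L$, and hence $r(y)+\rho_j\mu\gtrsim d_l$, where $d_l=(\rho_jL+l^4)/L^4$. For $u\ge0$ and real $v$,
\[
 |e^{u+iv}-1|^2=(e^u-1)^2+4e^u\sin^2(v/2).
\]
Therefore, on $I_l$,
\[
 |\xi-\gamma_j|\gtrsim d_l+\operatorname{dist}(\varphi-\mu\Im\sigma_j,\,2\pi\bbZ),\qquad |\xi|\lesssim1 .
\]
Taking $\varphi$ as the variable of integration gives
\[
 \int_{I_l}|k_j|\,dy\lesssim\frac1{Ld_l},\qquad
 \int_{I_l}|f_j|\,dy\lesssim\frac{\log(2+1/d_l)}L\lesssim\frac1L\log\Big(2+\frac L{1+|l|}\Big).
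\]
Only indices $|l|\lesssim\eta L$ are needed to cover $[-\eta,\eta]$, so~(\ref{eq-local}) follows.

On the whole imaginary axis $Z$ is bounded, and for $y\neq0$
\begin{equation}\label{eq-tail}
 \|f_jZ\|\le\frac{\|R_0ER_0\|}{1-|\lambda|},\qquad
 \|k_jZ\|\le\frac{\|R_0ER_0\|}{(1-|\lambda|)^2}.
\end{equation}
Both right sides are $O(y^{-2})$ for $|y|\ge1$. Together with~(\ref{eq-local}) and $\sum_l(\rho_jL+l^4)^{-1}\lesssim(\rho_jL)^{-3/4}$, this proves the first two $L^1$ bounds. The other two follow from the second, because on the imaginary axis
\[
 |f_1-f_2|\lesssim\delta\,|k_1k_2|^{1/2},\qquad
 \|X_3\|^2\le2\|R_0\|^2+2|k_3|\,\|Z\|^2 .
\]
\end{proof}

Next we show that the uncoupled $2\times2$ equations have no transient growth.

\begin{lemma}\label{lem-base}
For large $\tau$, we have $\|\Phi_j(t)\|\le2/3$ for all $t\ge\tau$ and $j=1,2,3$.
\end{lemma}
\begin{proof}
For any integer $N\ge1$,
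\[
 X_j=R_0+\sum_{l=1}^N\gamma_j^le^{-l\tau z}\lambda^{l-1}R_0ER_0+(\gamma_j/\xi)^Nf_jZ .
\]
Let $\lambda_\eta=\sup_{|y|\ge\eta}|\lambda(iy)|<1$. By~(\ref{eq-local}) and~(\ref{eq-tail}), the last term has $L^1$ norm
\[
 O\Big(\eta\log\frac2\eta+\frac{\lambda_\eta^N}{1-\lambda_\eta}\Big)
\]
once $L\ge1/\eta$. Fix $\eta$ and then $N$, independently of $\tau$, to make this less than $1/100$.

The inverse Laplace transform $P_l$ of $\lambda^{l-1}R_0ER_0$ does not depend on $\tau$. It vanishes for $t\le0$, tends to zero as $t\to\infty$, and satisfies
\[
 \|P_l(t)\|\le\|R_0ER_0\|_{L^1}
 =\frac1{2\pi}\int_\bbR\Big(\frac{8/35}{y^2+1/25}+\frac{1/84}{y^2+1/144}\Big)dy=\frac9{14}.
\]
For a given $t\ge\tau$, at most one of the numbers $t-l\tau$ lies in $[0,\tau)$. Hence
\[
 \|\Phi_j(t)\|\le\|e^{Dt}\|+\sum_{l=1}^N\|P_l(t-l\tau)\|+\frac1{100}
 \le\frac9{14}+\frac1{100}+o(1),
\]
uniformly in $t\ge\tau$, and this is less than $2/3$ for large $\tau$.
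\end{proof}

For $\Theta_1$ and $\Theta_2$ we need an asymptotic formula. Put $\kappa=4\pi^2\nu/\beta$ and
\[
 S(\theta,x)=\sum_{l\in\bbZ}\omega_l\,e^{2\pi i(xl-\theta l^3)},\qquad
 \omega_l=e^{-\kappa\theta l^4/L}\qquad(\theta>0,\ x\in\bbR).
\]

\begin{lemma}\label{lem-airy}
For $j=1,2$, uniformly in $t>0$,
\[
 \Theta_j(t)=\frac{L^2}{4\pi^2\beta}\,\theta e^{\sigma_j\theta}\,S(\theta,t/L)\,Z(0)+O(L^2),
 \qquad\theta=\frac{\mu t}L .
\]
\end{lemma}
\begin{proof}
We start from $\Theta_j(t)=\frac1{2\pi i}\int_{i\bbR}k_jZe^{zt}\,dz$. Let $N=\lfloor L^{1/3}\rfloor$, and let $\Gamma_0$ be the union of the segments $iI_l$ with $|l|\le N$. By~(\ref{eq-local}) and~(\ref{eq-tail}), the rest of the axis contributes $O(1+\sum_{l>N}L^3l^{-4})=O(L^2)$.

In the disk $|z|\le10L^{-2/3}$, which contains $\Gamma_0$, we have $\xi=e^\zeta$ with $\zeta(z)=Lz+\psi(z)$. There $\psi=O(L^{-2})$ and $\psi'=O(L^{-4/3})$. So $\zeta$ is injective on the disk, and by Rouch\'e's theorem its image contains $\{|\zeta|\le9L^{1/3}\}$. In this coordinate,
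\[
 k_j=\frac1{4\sinh^2((\zeta-\sigma_j\mu)/2)} .
\]
The image of $\Gamma_0$ is a graph over $|\Im\zeta|\le(2N+1)\pi$ with $0\le\Re\zeta=o(1)$. Deform it, keeping its endpoints, into the path that runs horizontally to $\Re\zeta=-1$, then vertically, then horizontally back.

On the new path $\Re z\le0$. On the vertical part this holds because $|\psi|<1$. On the horizontal parts it holds because $\Re(dz/d\zeta)>0$ and $\Re z=0$ at their right ends. Also $k_j$ and $Z$ are bounded on the path, whose length in the $z$-plane is $O(N/L)$. It therefore contributes $O(1)$.

The deformation crosses the poles $z_l$, $|l|\le N$, given by $\zeta(z_l)=\sigma_j\mu+2\pi il$. Near such a pole, $k_j=(\zeta-\zeta(z_l))^{-2}+O(1)$, so the residue of $k_jZe^{zt}$ is
\begin{equation}\label{eq-residue}
 \frac1{\zeta'}\Big(\frac{Ze^{zt}}{\zeta'}\Big)'\bigg|_{z=z_l}
 =e^{z_lt}\Big(\frac t{L^2}\big(Z(0)+O(L^{-2/3})\big)+O(L^{-2})\Big).
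\end{equation}
Here $t/L^2=\theta L^2/(4\pi^2\beta)$. To locate the poles, put $y_l=2\pi l/L$. Then
\[
 z_l=iy_l+\frac{\sigma_j\mu-\psi(z_l)}L=iy_l+O(L^{-3}),
\]
and so, by~(\ref{eq-psi}),
\[
 \psi(z_l)=\psi(iy_l)+O(L^{-13/3})=i\beta y_l^3+\nu y_l^4+O(L^{-10/3}).
\]
Since $t/L=\theta/\mu$, it follows that
\[
 z_lt=2\pi i\Big(\frac{tl}L-\theta l^3\Big)+\sigma_j\theta-\frac{\kappa\theta l^4}L+O(\theta L^{-1/3}).
\]
As $\Re\sigma_j=-1$, dropping the last error term changes $e^{z_lt}$ by $O(\theta e^{-\theta/2}L^{-1/3})$. Hence~(\ref{eq-residue}) equals
\[
 \frac{L^2}{4\pi^2\beta}\,\theta e^{\sigma_j\theta}\,\omega_l\,e^{2\pi i(tl/L-\theta l^3)}Z(0)+O(L^{5/3}),
\]
uniformly in $\theta$. The $2N+1$ errors add up to $O(L^2)$. Finally, $\sum_{|l|>N}\theta\omega_l\lesssim\sum_{l>N}Ll^{-4}\lesssim1$, so extending the sum to all $l\in\bbZ$ also costs $O(L^2)$.
\end{proof}

We can now show that $\Theta_1$ attains its $L^1$ bound up to a constant, while $\Theta_1-\Theta_2$ remains much smaller at all times.

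\begin{lemma}\label{lem-talbot}
For large $\tau$,
\[
 \sup_{t>0}\|\Theta_1(t)\|\gtrsim L^{9/4},\qquad
 \sup_{t>0}\|\Theta_1(t)-\Theta_2(t)\|\lesssim m^{-2/9}L^{9/4}.
\]
\end{lemma}
\begin{proof}
Take $t=L\lceil1/\mu\rceil$. Then $t/L$ is an integer and $1\le\theta\le1+\mu$, so
\[
 S(\theta,t/L)=\sum_l\omega_l+O\Big(\mu\sum_l|l|^3\omega_l\Big)=\sum_l\omega_l+O(L^{-2}).
\]
The last sum is of order $L^{1/4}$, and $Z(0)=D^{-1}ED^{-1}\neq0$. Lemma~\ref{lem-airy} gives the first assertion.

For the second, Lemma~\ref{lem-airy} reduces the claim to
\begin{equation}\label{eq-cancel}
 \theta e^{-\theta}\,|1-e^{2\pi iQ\theta}|\,|S(\theta,x)|\lesssim m^{-2/9}L^{1/4}
 \qquad(\theta>0,\ x\in\bbR).
\end{equation}
Since $\sum_l\omega_l\lesssim1+(L/\theta)^{1/4}$, we have
\begin{equation}\label{eq-mass}
 \theta e^{-\theta}\sum_l\omega_l\lesssim L^{1/4}.
\end{equation}
By Dirichlet's approximation theorem, there is a reduced fraction $a/q$ with $1\le q\le L^{1/8}$ and $|\theta-a/q|\le q^{-1}L^{-1/8}\le q^{-2}$.

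If $q\le m$, then $q$ divides $Q$, and
\[
 |1-e^{2\pi iQ\theta}|\le2\pi QL^{-1/8}\lesssim L^{-1/16}\lesssim m^{-2/9}.
\]
So~(\ref{eq-cancel}) follows from~(\ref{eq-mass}).

If $q>m$, put $\Pi(l)=xl-\theta l^3$. The sequence $(\omega_l)$ has total variation $2$. Averaging over $q$ shifts of the index therefore gives
\[
 S(\theta,x)=\frac1q\sum_{p=1}^q\sum_l\omega_{l+p}\,e^{2\pi i\Pi(l+p)}
 =\sum_l\omega_l\,\frac1q\sum_{p=1}^qe^{2\pi i\Pi(l+p)}+O(q).
\]
Theorem~\ref{thm-weyl} applies to each inner sum, so $|S(\theta,x)|\lesssim m^{-2/9}\sum_l\omega_l+L^{1/8}$. Again~(\ref{eq-cancel}) follows from~(\ref{eq-mass}).
\end{proof}

\section{Sharpness of the upper and lower bounds}
\label{sec-sharp}

Combining the last two sections gives the main result.

\begin{theorem}\label{thm-main}
There are constants $c,\tau_0>0$ and a negative definite diagonal matrix $A\in\bbR^{24\times24}$ with the following property. For every $\tau\ge\tau_0$ there are matrices $B_s\in\bbC^{24\times24}$, $0\le s\le1$, such that the equations with characteristic matrices $T_s(z)=zI-A-B_se^{-\tau z}$ are admissible and:
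\begin{enumerate}
\item[(a)] The number $\|B_s\|$ and the functions $\det T_s(z)$, $\|T_s(z)^{-1}\|$ and $\|T_s(z)^{-1}-R(z)\|$ do not depend on $s$. In particular, neither do the sets $\Lambda_\ve(T_s)$, $\ve>0$, nor the bounds $\calK=\calK(T_s)$ and $\calU=\calU(T_s)$.
\item[(b)] $\calG(T_0)=\calK=1$.
\item[(c)] $\calG(T_1)\ge c\,\calU$, and $\calU\asymp(\log\tau)^{1/5}$.
\item[(d)] Every number in $[\calK,c\,\calU]$ equals $\calG(T_s)$ for some $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the family~(\ref{eq-family}). Admissibility and (a) are Lemmas~\ref{lem-admissible} and~\ref{lem-hide}.

By~(\ref{eq-inverse}), (\ref{eq-blocks}) and~(\ref{eq-V3}), the fundamental solution $\Psi_s$ is block triangular, with diagonal blocks $\Phi_j$, $\Phi_3\otimes I_2$ and $I_2\otimes\Phi_3$. The summand $H_s$ contributes the off-diagonal block $sg\Theta_1$. The table lists all other nonzero off-diagonal blocks by their Laplace transforms, with bounds valid for all $t$.
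\[
\begin{array}{llll}
 \text{Summand}&\text{Transform}&\text{Bound}&\text{Source}\\ \hline
 V_1&h(f_1-f_2)Z&O(M^2QL^{-3/4})&\text{Lemma~\ref{lem-L1}}\\
 V_1&(bg/h)k_jZ,\ j=1,2&O(M^{-1})&\text{Lemma~\ref{lem-L1}}\\
 V_1&bg(k_1-k_2)Z&O(Mm^{-2/9})&\text{Lemma~\ref{lem-talbot}}\\
 V_2&bgk_3Z&O(MQ^{-3/4})&\text{Lemma~\ref{lem-L1}}\\
 V_3&bg\,e^{-\tau z}X_3\otimes X_3&O(MQ^{-3/4})&\text{Lemma~\ref{lem-L1}}
\end{array}
\]
All these bounds tend to zero, because $M\asymp m^{1/5}$ and $m\le Q\le L^{1/16}$. By Lemma~\ref{lem-base}, $\|\Psi_0(t)\|\le2/3+o(1)$ uniformly for $t\ge\tau$. For $0\le t\le\tau$ we have $\|\Psi_0(t)\|=\|e^{At}\|\le1$. Hence $\calG(T_0)=1$, and Theorem~\ref{thm-HB} gives (b).

Since $\Psi_s$ contains the block $sg\Theta_1$, Lemma~\ref{lem-talbot} gives
\begin{equation}\label{eq-peak}
 \calG(T_s)\gtrsim sgL^{9/4}=sM .
\end{equation}
By Lemma~\ref{lem-L1}, every block of $T_1^{-1}-R$ has $L^1$ norm $O(M)$. Thus $M\lesssim\calG(T_1)\le\calU\lesssim M$, which proves (c).

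Finally, $\|\Psi_s(t)-\Psi_{s'}(t)\|=|s-s'|\,g\|\Theta_1(t)\|\lesssim|s-s'|M$. So $\calG(T_s)$ is continuous in $s$, and (d) follows.
\end{proof}

\begin{remark}\rm
The theorem holds with real coefficients in dimension $48$. Replace $A$ by $A\oplus A$, and $B_s$ by
\[
 \begin{bmatrix}\Re B_s&-\Im B_s\\ \Im B_s&\Re B_s\end{bmatrix},
\]
with real and imaginary parts taken entrywise. A fixed unitary similarity turns the new characteristic matrix into $T_s(z)\oplus\overline{T_s(\bar z)}$ and the new fundamental solution into $\Psi_s\oplus\overline{\Psi_s}$. So (a) persists, $\calG$ and $\calK$ are unchanged, and $\calU$ changes by a factor between $1$ and $2$.
\end{remark}

Call a function of an admissible equation a \emph{pseudospectral estimate} if it depends only on $A$, $\tau$ and the data listed in (a). This includes every quantity computed from the sets $\Lambda_\ve(T)$, however it is computed. It also includes the bounds of~\cite[Theorems 4.4 and 5.1]{HB}, with any choice of their parameters based on these data.

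\begin{corollary}\label{cor-barrier}
Let $\mathcal E_-$ and $\mathcal E_+$ be pseudospectral estimates such that $\mathcal E_-\le\calG\le\mathcal E_+$ for all admissible equations of dimension $24$. Then, for the equations of Theorem~\ref{thm-main},
\[
 \mathcal E_-(T_s)\le\calK=1,\qquad
 \mathcal E_+(T_s)\ge c\,\calU\gtrsim(\log\tau)^{1/5}.
\]
In particular, no pseudospectral estimate determines $\calG$ for all admissible equations to within a factor depending only on the dimension.
\end{corollary}
\begin{proof}
By (a), $\mathcal E_-(T_s)=\mathcal E_-(T_0)\le\calG(T_0)$ and $\mathcal E_+(T_s)=\mathcal E_+(T_1)\ge\calG(T_1)$.
\end{proof}

A change of norm may seem to offer a way out. For matrices, pseudospectra in the Frobenius norm $\|\cdot\|_F$ do determine norm behavior; see~\cite{GT,FBR}. That observation carries over to DDEs.

\begin{proposition}\label{prop-frob}
If two stable equations of dimension $n$ satisfy $\|T(z)^{-1}\|_F=\|\tilde T(z)^{-1}\|_F$ for $\Re z>0$, then $\|\Psi(t)\|_F=\|\tilde\Psi(t)\|_F$ for all $t\ge0$. Hence $\calG(\tilde T)\le\sqrt n\,\calG(T)$.
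\end{proposition}
\begin{proof}
The function
\[
 \operatorname{tr}\big(T(z)^{-1}(T(z')^{-1})^*\big)
 =\int_0^\infty\!\!\int_0^\infty e^{-zt-\overline{z'}t'}
 \operatorname{tr}\big(\Psi(t)\Psi(t')^*\big)\,dt\,dt'
\]
is analytic in $z$ and $\overline{z'}$, so it is determined by its values on $z'=z$. By uniqueness of the Laplace transform, these values determine $\operatorname{tr}(\Psi(t)\Psi(t')^*)$. Now set $t'=t$.
\end{proof}

This conclusion requires exact data. In any norm, an arbitrarily small relative uncertainty in the resolvent norm can conceal arbitrarily large growth. For ODEs the Kreiss theorem rules this out.

\begin{corollary}\label{cor-robust}
Let $\|\cdot\|_\diamond$ be any norm on $\bbC^{24\times24}$, and let $0<\eta<1$. There are admissible equations of dimension $24$, with the same $A$ and $\tau$ and with $\det T=\det\tilde T$, such that $\calG(T)=1$, $\calG(\tilde T)\ge1/\eta$, and
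\[
 1-\eta\le\frac{\|\tilde T(z)^{-1}\|_\diamond}{\|T(z)^{-1}\|_\diamond}\le1+\eta
 \qquad\text{whenever }\det T(z)\ne0 .
\]
\end{corollary}
\begin{proof}
The only nonzero block of $T_s^{-1}-T_0^{-1}$ is $s$ times a block of $T_1^{-1}$. Hence
\[
 \|T_s(z)^{-1}-T_0(z)^{-1}\|\le s\|T_1(z)^{-1}\|=s\|T_0(z)^{-1}\| .
\]
Take $T=T_0$ and $\tilde T=T_s$ with $s=M^{-1/2}$. By equivalence of norms, the ratio tends to $1$ uniformly in $z$ as $\tau\to\infty$. By~(\ref{eq-peak}), $\calG(\tilde T)\gtrsim M^{1/2}\to\infty$.
\end{proof}

\section{Conclusion}
\label{sec-conc}

In dimension $24$ and with one constant delay, the same 2-norm pseudospectra can belong to a stable equation whose fundamental solution never grows and to one whose fundamental solution grows by as large a factor as we please. The lower bound of Hood and Bindel is exact for the first equation, and their upper bound is exact up to a constant for the second. This is a worst-case statement, and it leaves room for better pseudospectral bounds on other equations.

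The construction is asymptotic, and the ratio of the peaks grows only like $(\log\tau)^{1/5}$. We have not tried to optimize this exponent or the dimension. The smallest dimension in which the ratio is unbounded remains open, as does the question whether it can grow like a power of $\tau$ when the dimension and the coefficients are bounded.

\end{document}
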